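# Stable Compressed Sensing at the Information-Theoretic Rate from Consecutive DFT Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial coupling reaches the information-theoretic rate of compressed sensing by means of a random band matrix with an oversampled seed. We show that the first $M$ rows of the $N$-point discrete Fourier transform (DFT) reach the same rate, although this matrix has neither randomness nor a seed. Each signal entry is nonzero independently with probability $\rho$, and the amplitudes are i.i.d. with zero mean, bounded density and finite fourth moment. For any fixed $M/N>\rho$, a randomized decision-feedback decoder finds the exact support with high probability in $N\,\mathrm{polylog}\,N$ arithmetic operations, under Gaussian noise whose level is a sufficiently small inverse power of $N$. At a small constant noise level $\sigma$, its mean-square error is at most a power of $\sigma$. For Gaussian amplitudes, the exponent is optimal for this matrix up to factors logarithmic in the rate gap. We also treat every fixed support on which least squares is polynomially conditioned. With random amplitudes and $\epsilon N$ further rows, such a support is found in polynomial time under inverse-polynomial noise.

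## I. Introduction

Compressed sensing (CS) recovers a signal of length $N$ from $M=\alpha N$ linear measurements. If a fraction $\rho$ of the entries are nonzero and continuously distributed, the information-theoretic limit is $\alpha=\rho$ [1]. Krzakala *et al.* [2] found that message passing reaches this limit with spatially-coupled Gaussian matrices, and Donoho, Javanmard and Montanari [3] proved it. These matrices are band diagonal. An oversampled block, the seed, starts a wave of correct decisions that travels along the signal.

Gaussian matrices are costly to store and to apply, which motivates the use of DFT matrices. Barbier, Schülke and Krzakala [4] tested arrays of randomized DFT blocks, and Wen and Wong [5] analyzed such arrays by the replica method. Takeuchi [6] proved that coupled orthogonally invariant blocks reach the noiseless limit. Polarized Hadamard matrices also reach it [7]. Javanmard and Montanari [8] observed that pointwise Fourier samples are not band diagonal, and replaced them by Gabor coefficients. In all these works the matrix is designed for the decoder.

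Often no design is possible. A band-limited instrument delivers consecutive Fourier coefficients, and recovery from them is the super-resolution problem. Prony's method and its stable variants [9] need $\alpha\ge2\rho$. Forward-backward smoothing lowers this to $3\rho/2$ for generic amplitudes [10]. Stability that is uniform over all amplitudes also requires the factor two [11]. The convex method of [12] assumes a separation that random supports of linear size lack. In exact arithmetic one can go further, for example by Reed–Solomon list decoding [13] or lattice reduction [14]. Such methods are not known to tolerate the noise levels considered here, and our claims of novelty concern noisy measurements. We know of no efficient and provably stable decoder for consecutive rows that approaches $\alpha=\rho$.

This paper gives one. Put $\epsilon=\alpha-\rho$ and $\Lambda=\log(e/\epsilon)$. For the random amplitudes and Gaussian noise specified in Section II, the findings are as follows.

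1. A Bernoulli support is recovered exactly, with high probability and in $N^{1+o(1)}$ operations, if $\log N\ge C\Lambda^3$ and $\sigma\le N^{-C\Lambda/\epsilon}$. Thus the gap may be as small as $\exp(-c(\log N)^{1/3})$ (Proposition 2).
2. For small constant $\sigma$ and large $N$, the mean-square error (MSE) is at most $\sigma^{c\epsilon/\Lambda^2}$. For Gaussian amplitudes and small $\epsilon$, no decoder for this matrix does better than $c\epsilon^2\sigma^{C\epsilon}$ (Propositions 2 and 3).
3. For any polynomially conditioned support, ignorance of the support costs only an arbitrarily small fraction of extra rows, with polynomial time and inverse-polynomial noise (Proposition 4).

The decoder produces a wave, as in spatial coupling. The wave starts in a rare stretch where the signal happens to be slightly sparser than average.

Several ingredients are classical. Wolf [15] related missing DFT coefficients to impulse removal. Band-limited signals are determined by sufficiently dense past samples [16], and linear prediction is a standard impulse detector [17]. Lemma 1 adapts the Blaschke-product formula of optimal recovery [18]. Our acceptance test is in the spirit of verification decoding [19], and its analysis borrows the Laplace mechanism of differential privacy [20].

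## II. Problem Formulation

We observe

$$
\mathbf y=\mathbf A\mathbf x+\sigma\mathbf z,\qquad A_{\mu j}=N^{-1/2}e^{-2\pi\mathrm i\mu j/N},\quad 0\le\mu<M, \tag{1}
$$

where $M\le N$ and $\mathbf z$ is standard complex Gaussian and independent of $\mathbf x$. Positions $j$ are taken modulo $N$, and an *arc* is a set of consecutive positions.

Let $T$ be the support of $\mathbf x$. Given $T$, the nonzero entries are i.i.d. with a density $g\le B$ on $\mathbb C$ that has mean zero, variance one and fourth moment at most $B$. A *Bernoulli support* contains each position independently with probability $\rho\in(0,1)$. This includes the Bernoulli-Gaussian model of [5]. The MSE is $\mathsf E\|\hat{\mathbf x}-\mathbf x\|^2/N$.

Unless stated otherwise, $c,C>0$ depend only on $\rho$ and $B$ and may change from line to line. An operation is an arithmetic step, a root, a comparison or a draw of a scalar random variable.

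### A. Prediction filters

The rows of $\mathbf A$ are orthonormal, and $\mathbf Q=\mathbf I-\mathbf A^*\mathbf A$ projects onto the missing frequencies. One FFT gives

$$
\mathbf u=\mathbf A^*\mathbf y=\mathbf x+\boldsymbol\nu,\qquad \boldsymbol\nu=-\mathbf Q\mathbf x+\sigma\mathbf A^*\mathbf z .
$$

For a positive design value $\sigma_0\ge\sigma$,

$$
\mathsf E[\boldsymbol\nu\boldsymbol\nu^*\mid T]\preceq\boldsymbol\Sigma:=\mathbf Q+\sigma_0^2\mathbf I. \tag{2}
$$

Wherever $\mathbf x$ vanishes we see $\boldsymbol\nu$, and we use those values to predict $\boldsymbol\nu$ at the next position. For $j\notin Z$, let $\mathbf h$ minimize $\mathbf h^*\boldsymbol\Sigma\mathbf h$ among vectors supported on $Z\cup\{j\}$ with $j$th entry one. Define

$$
\tau(j,Z)=(\mathbf h^*\boldsymbol\Sigma\mathbf h)^{1/6},\qquad \tilde x_j=\mathbf h^*\mathbf u. \tag{3}
$$

The value $\tau(j,Z)$ does not increase when $Z$ grows. If $\mathbf x$ vanishes on $Z$, then $\tilde x_j=x_j+\mathbf h^*\boldsymbol\nu$.

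### B. The decoder

The parameters are $\sigma_0$, a tolerance $\theta$, and integers $t_0\le a\le n/3$ with $n\le N/2$.

A *trial* consists of a start $j_0$ and an initial marking of $j_0,\dots,j_0+t_0-1$ as "zero" or "nonzero". At step $t=t_0,t_0+1,\dots$ it treats position $j=j_0+t$:

1. Let $Z$ be the positions marked zero among the $\min(t,a)$ predecessors of $j$. Compute $\tau_t=\tau(j,Z)$ and $\tilde x_j$.
2. Draw a fresh variable $\zeta$ with density $\frac12e^{-|\zeta|}$ on $\mathbb R$. Mark $j$ zero if $|\tilde x_j|\le\tau_t+\tau_t^2\zeta$, and nonzero otherwise.

The trial is *accepted* if

$$
\sum_{t_0\le t<3a}\tau_t\le\tfrac12\qquad\text{and}\qquad\tau_t\le\theta\quad(a\le t<3a). \tag{4}
$$

Cover the circle by $\lceil N/n\rceil$ arcs of length $n$, called blocks. To decode the block $[m,m+n)$, run a fixed list of $L$ trials with starts in $[m-n,m-3a]$, each through step $3a-1$. Continue the first accepted trial to the end of the block. Output $\tilde x_j$ at positions marked nonzero, and $0$ elsewhere. If no trial is accepted, output $0$.

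The block is *recovered* if its support is found exactly and every output is within $\theta$ of the true entry. Each step solves a linear system of order at most $a+1$. When $L\le n$, the total cost is therefore $O(N\log N+Na^4)$ operations.

## III. Analytical Results

A simple case shows why prediction can work. If the missing band is $|\omega|\le\pi\beta$ with $\beta<1/3$, and all $t$ predecessors are zeros, then the filter $(1-e^{\mathrm i\omega})^t$ is exponentially small on that band. We need such a filter when the zeros are irregular and their density barely exceeds $\beta$.

### A. Prediction from irregular samples

Let $J=(b_0,b_1)$ contain $0$ and have length $\ell$. For distinct $s,s'\in J$ put

$$
R(s)=\sqrt{(s-b_0)(b_1-s)},\quad \psi(s)=\sqrt{\frac{s-b_0}{b_1-s}},\quad G(s,s')=\log\frac{\psi(s)+\psi(s')}{|\psi(s)-\psi(s')|}.
$$

Direct calculation gives

$$
\sinh G(s,s')=\frac{2R(s)R(s')}{\ell\,|s-s'|},\qquad \partial_{s'}G(s,s')=\frac{R(s)}{R(s')(s-s')}. \tag{5}
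$$

So $G(s,\cdot)$ decreases away from $s$ and vanishes at the ends of $J$. Integration by parts yields

$$
\int_JG(s,s')\,ds'=R(s)\int_J\frac{ds'}{R(s')}=\pi R(s). \tag{6}
$$

Since $R\le\ell/2$, we have $G(s,s')\le\log(1+\ell/|s-s'|)$. Comparing sums with integrals, for every integer $k\in J$,

$$
\sum_{k'\ne k}G(k,k')\le\pi R(k),\qquad\sum_{k'\ne k}G(k,k')^2\le C\ell, \tag{7}
$$

where $k'$ ranges over the integers in $J$.

**Lemma 1.** *Let $Z$ be a set of nonzero integers in $J$, let $\Omega$ be an interval of length at most $2\pi\beta$, and define*

$$
U(k)=\pi\beta R(k)-\sum_{k'\in Z\setminus\{k\}}G(k,k').
$$

*There are coefficients $h_k$ such that*

$$
\sup_{\omega\in\Omega}\Big|1+\sum_{k\in Z}h_ke^{\mathrm i\omega k}\Big|\le e^{U(0)},\qquad|h_k|\le\ell\,e^{U(0)-U(k)}.
$$

*Proof.* By modulating the coefficients we may assume $\Omega=[-\pi\beta,\pi\beta]$. The function $\psi$ maps $\mathcal D=\mathbb C\setminus(\mathbb R\setminus J)$ conformally onto the right half-plane, and $R$ extends to $\mathcal D$ with positive real part. Let $b$ be the midpoint of $J$. From $R(w)^2=\ell^2/4-(w-b)^2$ we get

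$$
2(\Re R(w))^2=|R(w)^2|+\Re\big(R(w)^2\big)\ge|w-b|^2-\Re\big((w-b)^2\big)=2(\Im w)^2 .
$$

Hence $f(w)=e^{\mathrm i\omega w-\pi\beta R(w)}$ has modulus at most one on $\mathcal D$ for every $\omega\in\Omega$.

The map $\varphi=(\psi-\psi(0))/(\psi+\psi(0))$ sends $\mathcal D$ onto the unit disc. The pseudohyperbolic distance between $\varphi(s)$ and $\varphi(s')$ is $e^{-G(s,s')}$. Let $\Pi$ be the Blaschke product with zeros $\varphi(k)$, $k\in Z$. Integrate $f(\varphi^{-1}(q))/(q\,\Pi(q))$ over circles whose radii tend to one. The residue theorem gives

$$
\Big|\frac{f(0)}{\Pi(0)}+\sum_{k\in Z}\frac{f(k)}{\varphi(k)\Pi'(\varphi(k))}\Big|\le1 .
$$

Multiply by $\Pi(0)e^{\pi\beta R(0)}$, whose modulus is $e^{U(0)}$. This proves the first bound, with coefficients independent of $\omega$. Moreover,

$$
|\Pi'(\varphi(k))|=\frac{1}{1-|\varphi(k)|^2}\prod_{k'\in Z\setminus\{k\}}e^{-G(k,k')},
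$$

so $|h_k|=2\sinh G(0,k)\,e^{U(0)-U(k)}$. By (5), $2\sinh G(0,k)\le\ell$. ∎

**Lemma 2.** *Let $\beta\ge0$, $\eta>0$, $p=\beta+\eta\le1$ and $\eta^2t\ge16$. Let $Z\subseteq\{1,\dots,t\}$, and let $\Omega$ be as in Lemma 1. In each case below there are coefficients with*

$$
\sup_{\omega\in\Omega}\Big|1+\sum_{k\in Z}h_ke^{\mathrm i\omega k}\Big|\le e^{-\eta^2t/4},\qquad|h_k|\le2t\,e^{4\Gamma}. \tag{8}
$$

*(a) If $Z$ contains each point independently with probability $p$, then (8) holds with $\Gamma=\eta t$, except with probability $2t\exp(-c\eta^2t/\log(e/\eta))$.*

*(b) If $|Z\cap[1,k]|\ge pk-\Delta$ for all $k\le t$, where $\Delta\ge1$ and $t\ge32\Delta/\eta^3$, then (8) holds with $\Gamma=t$.*

*Proof.* Take $d=\eta^2t/16\ge1$ and $J=(-d,t+1)$. Then $\ell\le2t$ and $\eta R(0)\ge4d$. By (5), $\sinh G(0,s)\le2\sqrt{d(s+d)}/|s|$. It follows that

$$
G(0,s)\le\log\frac{7d}{|s|}\quad(|s|<d),\qquad G(0,s)\le\sqrt{\frac{8d}s}\quad(s\ge d). \tag{9}
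$$

In particular $\int_{-d}^dG(0,s)\,ds\le6d$. With (6), this gives

$$
\pi\beta R(0)-p\int_d^{t+1}G(0,s)\,ds\le-\pi\eta R(0)+6d\le-6d. \tag{10}
$$

(a) Monotonicity and (10) give $\mathsf EU(0)\le-6d$. By (9), $\sum_{k=1}^tG(0,k)^2\le Cd\log(e/\eta)$. Hoeffding's inequality then gives $U(0)\le-4d$, except with probability $\exp(-cd/\log(e/\eta))$.

For $1\le k\le t$, (7) gives $\mathsf EU(k)\ge-\pi\eta R(k)\ge-\pi\eta t$. By (7) and Hoeffding's inequality, $U(k)\ge-4\eta t$ except with probability $e^{-c\eta^2t}$. Take a union bound and apply Lemma 1.

(b) Here $d\ge1+\Delta/p$, so $|Z\cap[1,s]|\ge p(s-d)$ for $d\le s<t+1$. Therefore

$$
\sum_{k\in Z}G(0,k)=-\int_0^{t+1}|Z\cap[1,s]|\,\partial_sG(0,s)\,ds\ge p\int_d^{t+1}G(0,s)\,ds .
$$

So $U(0)\le-6d$ by (10), and $U(k)\ge-\pi t$ by (7). Apply Lemma 1. ∎

The missing frequencies lie in an interval of length $2\pi(1-\alpha)$. Suppose that $\beta\ge1-\alpha$ and that (8) holds on that interval. Placing $h_k$ at position $j-k$ and using Parseval's identity, we obtain

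$$
\tau(j,\,j-Z)^6\le e^{-\eta^2t/2}+5\sigma_0^2t^3e^{8\Gamma}. \tag{11}
$$

### B. Why an accepted trial is correct

Most trials begin with a wrong marking. The next lemma shows that even these rarely overlook a nonzero entry while $\tau_t$ is small.

**Lemma 3.** *Fix any support, any trial, and a step $t<3a$ whose position $j$ belongs to the support. Let $\theta\le1$. The probability that $\sum_{t'\le t}\tau_{t'}\le1/2$, that $\tau_t\le\theta$, and that $j$ is marked zero is at most $C\theta$.*

*Proof.* Condition on $\mathbf z$ and on all amplitudes except $w=x_j$. The history $H$ of marks before step $t$ determines all filters through step $t$. Consider only histories that satisfy the two conditions on the $\tau$'s.

The coefficient of $w$ in $\mathbf h^*\mathbf u$ is $\mathbf h^*\mathbf e_j-\mathbf h^*\mathbf Q\mathbf e_j$, and $|\mathbf h^*\mathbf Q\mathbf e_j|\le\|\mathbf Q\mathbf h\|\le\tau^3$. At an earlier step $t'$ the filter vanishes at $j$. Replacing $w$ by $w'$ therefore moves the critical value of that step's $\zeta$ by at most $\tau_{t'}|w-w'|$. The logarithm of the Laplace density is 1-Lipschitz, so

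$$
\mathsf P(H\mid w)\le e^{|w-w'|/2}\,\mathsf P(H\mid w'). \tag{12}
$$

At step $t$ the coefficient of $w$ has modulus at least $1/2$. Given $H$ and $\zeta$, position $j$ is thus marked zero only for $w$ in a disc of radius $2\theta(1+|\zeta|)$. Hence

$$
\int_{\mathbb C}\mathsf P(j\text{ is marked zero}\mid H,w)\,dw\le C\theta^2 .
$$

On a unit square with center $w'$, (12) gives $\mathsf P(H\mid w)\le2\mathsf P(H\mid w')$. Summing over $H$ and using $g\le B$, the square contributes at most $C\theta^2$ to the probability. The disc $|w|\le\theta^{-1/2}$ is covered by $C/\theta$ unit squares, and its complement has probability at most $\theta$. ∎

Call $T$ *regular* for the block $[m,m+n)$ if $\tau(j,Z_j)\le\theta$ for all $m-n+a\le j<m+n$, where $Z_j$ is the set of true zeros among the $a$ predecessors of $j$. Call a trial *$\delta$-good* if its initial marking is correct and, when all later marks are also correct, $\sum_{t_0\le t<a}\tau_t\le\delta$. Both properties depend on the signal only through $T$.

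**Lemma 4.** *Let $\theta\le n^{-3}$, $L\theta\le n^{-2}$ and $\delta\le1/4$. Fix a regular support for which some trial in the list is $\delta$-good. Then the block is recovered with probability at least $1-C(\delta+1/n)$.*

*Proof.* Consider a step whose set $Z$ contains only true zeros. It marks correctly, with $|\tilde x_j-x_j|\le\tau/2$, provided that

$$
|\mathbf h^*\boldsymbol\nu|\le\tau/2,\qquad|\zeta|\le1/(2\tau),\qquad|x_j|\notin(0,2\tau]. \tag{13}
$$

For a filter determined by $T$ with $\tau\le1$, (2) and $g\le B$ show that (13) fails with probability at most $C\tau$. By considering its first mistake, the good trial marks correctly at all steps $t<a$, except with probability $C\delta$.

Let $W=[m-n,m+n)$ and $Y=\boldsymbol\nu_W^*(\boldsymbol\Sigma_{WW})^{-1}\boldsymbol\nu_W$. By (2), $\mathsf EY\le2n$. By Cauchy–Schwarz, every filter supported in $W$ satisfies $|\mathbf h^*\boldsymbol\nu|\le\tau^3\sqrt Y$, even if it depends on the data. Except with probability $C/n$, all of the following hold:

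- $Y\le n^2$.
- All of the at most $3Ln$ variables $\zeta$ have modulus at most $1/(2\theta)$.
- All nonzero entries in $W$ have modulus greater than $2\theta$.
- No accepted trial marks a nonzero entry as zero at a step in $[a,3a)$.

The last item follows from Lemma 3 and a union bound over at most $Ln$ steps. The first three imply (13) at every step with $\tau\le\theta$.

Assume all these events. By regularity and induction, the good trial stays correct after step $a$. It satisfies (4), because $\delta+2a\theta\le1/2$. So some trial is accepted.

Now take any accepted trial. At each step in $[2a,3a)$, its set $Z$ was marked during $[a,3a)$ and hence contains only true zeros. These $a$ steps therefore all mark correctly. At step $3a$ the trial has $Z=Z_j$. Regularity and induction show that it remains correct, with error at most $\theta$, to the end of the block. ∎

### C. Recovery without a seed

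We use a standard change of measure. If $\tilde{\mathsf P}(\mathcal A)\ge1/2$, data processing for relative entropy gives

$$
\mathsf P(\mathcal A)\ge\tfrac14\exp\big(-2\,\mathrm{KL}(\tilde{\mathsf P}\|\mathsf P)\big). \tag{14}
$$

Changing one Bernoulli parameter from $\rho$ to $\rho'$ costs relative entropy at most $(\rho-\rho')^2/(\rho(1-\rho))$.

**Proposition 1.** *Let the support be Bernoulli, let $\alpha\ge\rho+\epsilon$ with $\epsilon>0$, and put $\Lambda=\log(e/\epsilon)$. There is a constant $C_0$ with the following property. If*

$$
n\le N/2,\qquad\log n\ge C_0\Lambda^3,\qquad\sigma\le n^{-C_0\Lambda/\epsilon},
$$

*then the decoder with $\theta=n^{-3}$, $a=O(\Lambda\epsilon^{-2}\log n)$ and at most $n$ trials recovers each block with probability at least $1-n^{-c/\Lambda}$.*

*Proof.* Set $\beta=1-\rho-\epsilon$ and

$$
a=\lceil C_1\Lambda\epsilon^{-2}\log n\rceil,\quad\sigma_0=e^{-6\epsilon a},\quad D=\frac{c_1\log n}{\Lambda},\quad t_0=\lceil D/\rho^2\rceil .
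$$

We choose $C_1$ large, then $c_1\le\rho^2$ small, and finally $C_0$ large. There is one trial for every start in $[m-n,m-3a]$, and its initial marking is all zero.

The hypotheses give $\sigma\le\sigma_0$, $t_0\le a$ and $D\le\epsilon^2a$. They also give

$$
\log a\le C(\log n)^{1/3},\qquad D/\Lambda\ge c_1C_0^{2/3}(\log n)^{1/3},
$$

with $C$ independent of $C_0$. So we may assume that $a\le n^{1/4}$, that $D\ge16$, and that $D/\Lambda$ exceeds any prescribed multiple of $\log a$.

If $t\le a$ and $\Gamma=\eta t\le\epsilon a$, the last term of (11) is at most $5a^3e^{-4\epsilon a}\le e^{-\eta^2t/2}$. In that case (11) becomes

$$
\tau\le2e^{-\eta^2t/12}. \tag{15}
$$

*Regularity.* The zeros have density $\beta+\epsilon$. Apply Lemma 2(a) with $\eta=\epsilon$ and $t=a$. For large $C_1$, (15) is at most $n^{-3}$. A union bound shows that $T$ is regular except with probability $4na\,n^{-cC_1}\le1/n$.

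*Nucleation.* Call a start $j_0$ a *nucleus* if its first $t_0$ entries vanish and, with correct marks, $\tau_t\le2e^{-D/12}$ for all $t_0\le t<a$. This event depends only on the support in $[j_0,j_0+a)$. Put

$$
\eta_t=\max\big(\epsilon,\sqrt{D/t}\big).
$$

Let $\tilde{\mathsf P}$ be the product law under which position $j_0+t$ is zero with probability one for $0\le t<t_0$, and with probability $\beta+\eta_t\le1$ for $t_0\le t<a$.

The sequence $\eta_t$ is nonincreasing. Under $\tilde{\mathsf P}$, the zeros preceding step $t$ therefore stochastically dominate an i.i.d. set of density $\beta+\eta_t$. Moreover, $\eta_t^2t\ge D$, $\eta_tt\le\epsilon a$ and $\log(e/\eta_t)\le\Lambda$. By Lemma 2(a), (15) and the monotonicity of $\tau$,

$$
\tilde{\mathsf P}(j_0\text{ is a nucleus})\ge1-2a^2e^{-cD/\Lambda}\ge\tfrac12 .
$$

Beyond the initial zeros, the two laws differ only where $t<D/\epsilon^2$. Hence

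$$
\mathrm{KL}(\tilde{\mathsf P}\|\mathsf P)\le Ct_0+C\sum_{t_0\le t<D/\epsilon^2}\frac Dt\le CD\Lambda\le\tfrac14\log n, \tag{16}
$$

by the choice of $c_1$. By (14), each start is a nucleus with probability at least $n^{-1/2}/4$.

At least $n^{2/3}$ starts have disjoint arcs $[j_0,j_0+a)$, and the corresponding events are independent. So a nucleus exists except with probability $\exp(-n^{1/6}/4)$. Its trial is $\delta$-good with $\delta=2ae^{-D/12}$. By Lemma 4, the total failure probability is at most

$$
C(ae^{-D/12}+1/n)\le e^{-D/20}=n^{-c/\Lambda}.\qquad∎
$$

**Proposition 2 (main result).** *Let the support be Bernoulli and let $\alpha\ge\rho+\epsilon$ with $\epsilon>0$.*

*(a) Suppose $\log N\ge C\Lambda^3$ and $\sigma\le N^{-C\Lambda/\epsilon}$. With probability at least $1-N^{-c/\Lambda}$, the decoder finds the exact support and $\|\hat{\mathbf x}-\mathbf x\|\le1/N$. It uses $O(N(\Lambda\epsilon^{-2}\log N)^4)$ operations.*

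*(b) Suppose $\sigma>0$, $\log(1/\sigma)\ge C\Lambda^4/\epsilon$ and $N\ge1/\sigma$. The decoder, followed by entrywise clipping, achieves*

$$
\mathrm{MSE}\le\sigma^{c\epsilon/\Lambda^2}
$$

*in $O(N\log N+N(\epsilon^{-1}\log(1/\sigma))^4)$ operations.*

*Proof.* For (a), apply Proposition 1 with $n=\lfloor N/2\rfloor$ to each of at most three blocks.

For (b), take $n=\lfloor\sigma^{-\epsilon/(C_0\Lambda)}\rfloor$, which satisfies the hypotheses of Proposition 1. Let $q=n^{-c/\Lambda}$ be its failure bound. Project each output onto the disc of radius $q^{-1/4}$. This projection is 1-Lipschitz, so

$$
\mathrm{MSE}\le2\theta^2+8q\cdot q^{-1/2}+2\,\mathsf E\big[|x_j|^2;\,|x_j|>q^{-1/4}\big]\le C\sqrt q,
$$

where the last step uses the fourth moment. Decreasing $c$ absorbs the constant. ∎

### D. A converse

The dependence on $\epsilon$ in Proposition 2 is forced by the matrix, up to powers of $\Lambda$.

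**Proposition 3.** *Let the support be Bernoulli and let $g$ be standard complex Gaussian. Suppose that $0<\epsilon\le(1-\rho)/2$, $\alpha\le\rho+\epsilon$, $0<\sigma<1$ and $N\ge C(\epsilon^{-2}+\epsilon^{-1}\log(1/\sigma))$. Every estimator, even one that is told the support, has*

$$
\mathrm{MSE}\ge c\,\epsilon^2\sigma^{C\epsilon}.
$$

*Proof.* Let $t=\lceil C_2\epsilon^{-2}+\epsilon^{-1}\log(1/\sigma)\rceil$. Call an arc of length $2t+1$ *singular* if some unit vector $\mathbf v$ supported on its intersection with $T$ satisfies $\|\mathbf A\mathbf v\|\le\sigma$.

Consider the arc $[-t,t]$. Apply Lemma 1 to the observed band, with $\beta=\rho+\epsilon$, $J=(-t-1,t+1)$ and $Z=(T\cap[-t,t])\setminus\{0\}$. It shows that the arc is singular if $0\in T$ and $U(0)\le\log\sigma$.

Under $\tilde{\mathsf P}$, put $0$ in $T$ and include each other point of the arc independently with probability $\beta+\epsilon$. By (6) and (7), $U(0)$ has mean at most $-\pi\epsilon t+C\log(2t)$ and variance at most $Ct$. For large $C_2$, Chebyshev's inequality gives $U(0)\le-\epsilon t\le\log\sigma$ with probability at least $1/2$. The relative entropy is at most $C(1+\epsilon^2t)$. By (14), an arc is singular with probability at least $c\sigma^{C\epsilon}$.

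Given $T$, the posterior covariance is $(\mathbf I+\mathbf A_T^*\mathbf A_T/\sigma^2)^{-1}$. By Jensen's inequality, its quadratic form at each such $\mathbf v$ is at least $1/2$. Vectors from disjoint arcs are orthonormal, so the MSE is at least $c\sigma^{C\epsilon}/t$. Finally, $t\le C\epsilon^{-2}\sigma^{-\epsilon}$. ∎

### E. Arbitrary supports

A fixed support may contain no nucleus. We then enumerate the initial marking, which still takes polynomial time.

**Proposition 4.** *Fix $\epsilon\in(0,1)$ and $K\ge1$. There are a constant $C=C(\epsilon,K,B)$ and a decoder using at most $N^C$ operations such that the following holds for all large $N$. Let $\mathbf A'$ consist of the first $M'\le M-\epsilon N$ rows of $\mathbf A$. Let $T$ be any support such that*

$$
\|\mathbf A'\mathbf v\|\ge N^{-K}\|\mathbf v\|\quad\text{for all }\mathbf v\text{ supported on }T. \tag{17}
$$

*If $\sigma\le N^{-C}$, the decoder finds $T$ and achieves $\|\hat{\mathbf x}-\mathbf x\|\le1/N$ with probability at least $1-C/N$ over the amplitudes, the noise and its own randomness.*

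*Proof.* Put $\eta=\epsilon/2$, $p=M'/N+\eta$ and $\Delta=5K\eta^{-2}\log N$. Define the excess of an arc $I$ as $|T\cap I|-p|I|$. We claim that no arc has excess greater than $\Delta$.

Suppose one does. Among its final segments of maximal excess take the shortest, $[j,j+t]$. Every nonempty initial segment of this arc has positive excess. Thus $j\in T$, $t\ge\Delta-1$, and $|T\cap(j,j+k]|\ge pk-1$ for all $k\le t$. Apply Lemma 2(b), with deficiency one, to the band of $\mathbf A'$. It gives a vector $\mathbf v$ supported on $T$ with $\|\mathbf v\|\ge1$ and $\|\mathbf A'\mathbf v\|\le e^{-\eta^2t/4}<N^{-K}$. This contradicts (17).

Consequently, any $k$ consecutive positions contain at least $(1-\alpha+\eta)k-\Delta$ zeros. Choose

$$
n=\lfloor N/2\rfloor,\quad t_0=\lceil32\Delta/\eta^3\rceil,\quad\theta=2^{-t_0}n^{-3},\quad a=\lceil12\eta^{-2}\log(2/\theta)\rceil,\quad\sigma_0=e^{-6a}.
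$$

Both $t_0$ and $a$ are $O(\log N)$. For each block, use the single start $m-3a$ with all $2^{t_0}$ initial markings. The cost and $1/\sigma_0$ are then polynomial in $N$.

Lemma 2(b) with $\beta=1-\alpha$, together with (11), gives $\tau\le2e^{-\eta^2t/12}$ for every correctly marked window of length $t\in[t_0,a]$. Hence $T$ is regular, and the trial with the correct initial marking is $(1/N)$-good. Apply Lemma 4 to each of at most three blocks. ∎

## IV. Discussions

The matrix (1) is dense, but its row space contains every filter whose spectrum lies in the observed band. The shifts of one localized filter form an approximately band-diagonal matrix. In this sense, consecutive DFT rows are already spatially coupled. They provide no seed, because $\mathbf A^*\mathbf A$ is circulant and measures all positions equally well.

The signal supplies the seed, and (15) explains why this is cheap. An excess density $\eta$ of zeros over a length $t$ gives a prediction error exponentially small in $\eta^2t$. A wave that has traveled a distance $t$ therefore needs an excess of only $\sqrt{D/t}$. By (16), this profile costs $O(D)$ in relative entropy on each of $O(\Lambda)$ dyadic scales. A nucleus thus appears within length $\exp(O(\Lambda^3))$, which is quasi-polynomial in $1/\epsilon$.

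Wen and Wong [5] studied how the required rate depends on the noise. For the matrix (1), Proposition 2(b) shows that the rate

$$
\alpha=\rho+C\,\frac{(\log\log(1/\sigma))^4}{\log(1/\sigma)}
$$

suffices for an MSE that vanishes as $\sigma\to0$, uniformly in $N\ge1/\sigma$. Apart from one FFT, the cost per entry is polylogarithmic in $1/\sigma$.

The results have limits. By Proposition 3, consecutive rows cannot give an MSE of order $\sigma^2$ when $\alpha$ is close to $\rho$, whereas coupled Gaussian matrices can [3]. Randomized designs therefore remain preferable when the matrix can be chosen and the noise is appreciable. We do not show that the decoder is Bayes-optimal, and we have not optimized the constants. The nonzero entries must lie on the DFT grid, and the acceptance test relies on their having continuous random amplitudes.

## V. Conclusion

For Bernoulli supports and the amplitude model of Section II, the first $M$ rows of the DFT permit stable recovery in near-linear time at every rate above $\rho$, provided the noise is small enough. The matrix is deterministic, has orthonormal rows and needs no storage. The decoding wave starts from a fluctuation of the signal, and a local test certifies it. For Gaussian amplitudes and small rate gaps, the noise exponent is within logarithmic factors of the best possible for this matrix. It remains open to find the exact exponent, and to decide whether a stable polynomial-time decoder without a seed can reach a gap of $N^{-c}$.

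## References

[1] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

[2] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, 2012.

[3] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, 2013.

[4] J. Barbier, C. Schülke, and F. Krzakala, "Approximate message-passing with spatially coupled structured operators, with applications to compressed sensing and sparse superposition codes," arXiv:1312.1740.

[5] C.-K. Wen and K.-K. Wong, "Analysis of compressed sensing with spatially-coupled orthogonal matrices," arXiv:1402.3215.

[6] K. Takeuchi, "Orthogonal approximate message-passing for spatially coupled linear models," arXiv:2210.06019.

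[7] S. Haghighatshoar and E. Abbe, "Polarization of the Rényi information dimension with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2017.

[8] A. Javanmard and A. Montanari, "Subsampling at information theoretically optimal rates," in *Proc. IEEE ISIT*, 2012.

[9] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proc. ACM STOC*, 2015.

[10] S. U. Pillai and B. H. Kwon, "Forward/backward spatial smoothing techniques for coherent signal identification," *IEEE Trans. Acoust., Speech, Signal Process.*, 1989.

[11] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, 1992.

[12] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, 2014.

[13] F. Parvaresh and B. Hassibi, "Explicit measurements with almost optimal thresholds for compressed sensing," in *Proc. IEEE ICASSP*, 2008.

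[14] D. Gamarnik, E. C. Kızıldağ,and I. Zadik, "Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection," *IEEE Trans. Inf. Theory*, 2021.

[15] J. K. Wolf, "Redundancy, the discrete Fourier transform, and impulse noise cancellation," *IEEE Trans. Commun.*, 1983.

[16] F. J. Beutler, "Error-free recovery of signals from irregularly spaced samples," *SIAM Review*, 1966.

[17] S. V. Vaseghi and P. J. W. Rayner, "Detection and suppression of impulsive noise in speech communication systems," *IEE Proc. I*, 1990.

[18] K. Yu. Osipenko, "Best approximation of analytic functions from information about their values at a finite number of points," *Math. Notes*, 1976.

[19] M. Luby and M. Mitzenmacher, "Verification-based decoding for packet-based low-density parity-check codes," *IEEE Trans. Inf. Theory*, 2005.

[20] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.
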